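\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,bm,fullpage}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\numberwithin{equation}{section}

\newcommand{\PP}{\mathbb{P}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\TPP}{\mathrm{TPP}}
\newcommand{\FDP}{\mathrm{FDP}}
\newcommand{\tpp}{\mathrm{tpp}^{\infty}}
\newcommand{\fdp}{\mathrm{fdp}^{\infty}}

\title{A Short Proof of the Complete Lasso Tradeoff Diagram}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Which combinations of power and false discovery proportion can the Lasso
produce? For Gaussian designs and linear sparsity, Wang, Yang, Bu, and Su
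answered this question with a planar region cut out by four constraints. Their
proof combines earlier theorems on the lower boundary, an analysis of the ends
of the Lasso path, and a homotopy argument. We give a short proof that needs
none of these. It uses only the standard state evolution formula for the Lasso,
and it treats both sides of the Donoho--Tanner phase transition at once. The
proof is constructive and sharpens the theorem: the points attained with a
fixed prior, noise level, and penalty are exactly those at which all the
constraints are strict, and three-point priors suffice. The remaining points
are attained by letting the prior vary, which is the limiting sense in which
the original proof reaches them. We show that this qualification cannot be
removed.
\end{abstract}

\section{Introduction}

Suppose we observe $\bm y=\bm X\bm\beta+\bm z$, where
$\bm X\in\mathbb R^{n\times p}$ is a known design, $\bm\beta$ is sparse, and
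$\bm z$ is noise. For $\lambda>0$, the Lasso \cite{lasso} computes
\[
\widehat{\bm\beta}(\lambda)=\operatorname*{argmin}_{\bm b\in\mathbb R^p}\
\tfrac12\|\bm y-\bm X\bm b\|_2^2+\lambda\|\bm b\|_1
\]
and selects the variables whose fitted coefficients are nonzero. The quality of
the selection is summarized by the true positive proportion and the false
discovery proportion,
\[
\TPP(\lambda)=\frac{\#\{j:\widehat\beta_j(\lambda)\ne0,\ \beta_j\ne0\}}
{\#\{j:\beta_j\ne0\}},\qquad
\FDP(\lambda)=\frac{\#\{j:\widehat\beta_j(\lambda)\ne0,\ \beta_j=0\}}
{\#\{j:\widehat\beta_j(\lambda)\ne0\}},
\]
with $0/0=0$. When a fixed fraction of the coefficients is nonzero, high power
comes with false discoveries, however strong the signals are. The complete
Lasso tradeoff diagram of \cite{complete} describes all the pairs
$(\TPP,\FDP)$ that arise in the limit. The purpose of this paper is to derive
that diagram by a direct argument.

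\subsection{Prior Art and Our Contribution}

Su, Bogdan, and Cand\`es \cite{su} proved that the FDP is asymptotically
bounded below by an explicit function $q^\star$ of the TPP. They approached
this bound with mixtures of very weak and very strong effects. Wang, Yang, and
Su \cite{price} found a single sequence of priors whose tradeoff curves
approach all of $q^\star$, below the Donoho--Tanner (DT) phase transition.

Wang, Yang, Bu, and Su \cite{complete} then identified the whole region. Their
proof takes the two results above as given. It locates the ends of the Lasso
path in three regimes of the parameters, using properties of the path from
\cite{BM,mousavi}. It then raises the noise level from zero to infinity, and
shows by winding numbers and the Jordan--Schoenflies theorem that the moving
curve covers the region. The later treatment of the achievable region for SLOPE
\cite[Appendix D.5]{slope} relies on the same homotopy. We know of no other
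proof.

Our proof handles one point at a time. A target point determines the normalized
threshold $\alpha$ in the state evolution equations, and these equations can be
solved explicitly for the scale of the prior and for the penalty. What remains
is to minimize the risk of soft thresholding at a given selection probability.
The argument has three steps.
\begin{enumerate}
\item One differentiation shows that, given the other constraints, lying above
$q^\star$ is equivalent to a risk inequality (Lemma~\ref{lem:region}).
\item Stein's formula shows that every prior satisfies this inequality
(Lemma~\ref{lem:risk}). This reproves the lower bound of \cite{su}.
\item Whenever the constraints are strict, a three-point prior hits the target
exactly (Lemma~\ref{lem:construct}).
\end{enumerate}
The only result about the Lasso that we quote is the limit formula for a given
prior, Lemma~\ref{lem:amp}. It predates \cite{complete} and is also the starting
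point of that paper.

Several ingredients are borrowed. The weak-and-strong priors come from
\cite{su}. So does the inequality in Lemma~\ref{lem:risk}, which is obtained in
Appendix~C of that paper from the concavity of a parametric curve; we give a
different proof. Working with the prior normalized by the effective noise level
appears in \cite{DMM} and is used systematically in \cite{slope,twolevel}. The
function $M$ below is the classical worst-case risk of soft thresholding (see
\cite{DMM}). Our contribution is the equivalence in the first step, the short
proof of the second, and the exact construction that replaces the topology.

\section{Main Results}

We work under the assumptions of \cite{complete}. Fix $0<\epsilon<1$ and
$\delta>0$. Along a sequence of problems indexed by $l$, the dimensions
$n,p\to\infty$ with $n/p\to\delta$. The entries of $\bm X$ are i.i.d.\
$\mathcal N(0,1/n)$, and those of $\bm z$ are i.i.d.\ $\mathcal N(0,\sigma^2)$
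with $\sigma\ge0$. The entries of $\bm\beta$ are i.i.d.\ from a \emph{prior}
$\Pi$, by which we always mean a law with $\EE\Pi^2<\infty$ and
$\PP(\Pi\ne0)=\epsilon$. These three objects are independent. We write
$\Pi^\star$ for $\Pi$ conditioned to be nonzero, and $\phi,\Phi$ for the
standard normal density and distribution function.

\subsection{The Complete Lasso Tradeoff Diagram}

For $0<u\le1$, let $t^\star(u)$ be the largest positive root of
\begin{equation}\label{eq:tstar}
\frac{2(1-\epsilon)[(1+t^2)\Phi(-t)-t\phi(t)]+\epsilon(1+t^2)-\delta}
{\epsilon[(1+t^2)(1-2\Phi(-t))+2t\phi(t)]}=\frac{1-u}{1-2\Phi(-t)},
\end{equation}
and set
\[
q^\star(u)=\frac{2(1-\epsilon)\Phi(-t^\star(u))}
{2(1-\epsilon)\Phi(-t^\star(u))+\epsilon u},\qquad q^\star(0)=0.
\]

\begin{definition}\label{def:region}
The feasible region $\D=\D_{\epsilon,\delta}$ consists of the pairs $(u,f)$ with
\[
(1)\ \ 0\le u\le1,\qquad (2)\ \ 0\le f\le1-\epsilon,\qquad
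(3)\ \ f\ge q^\star(u),\qquad (4)\ \ \frac{\epsilon}{\delta}u+f\le1 .
\]
We write $\D^\circ$ for the subset on which all these inequalities are strict.
\end{definition}

Constraint (3) is understood to fail if \eqref{eq:tstar} has no positive root.
Appendix~\ref{app:dt} checks that restricting $q^\star$ to powers up to the DT
limit, as in \cite{su}, gives the same region.

For fixed $\Pi$, $\sigma$, and $\lambda$, the pair $(\TPP,\FDP)$ converges in
probability to a deterministic point (Lemma~\ref{lem:amp}). As $\lambda$ ranges
over $(0,\infty)$, this point traces the \emph{tradeoff curve} of $(\Pi,\sigma)$.

\begin{theorem}[The complete Lasso tradeoff diagram]\label{thm:main}
Let $0<\epsilon<1$ and $\delta>0$.
\begin{enumerate}
\item[(a)] For every prior $\Pi$ and every $\sigma\ge0$, the tradeoff curve lies
in $\D^\circ\subset\D$. Moreover, for any $0<\lambda_{\min}<\lambda_{\max}<\infty$,
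\[
\sup_{\lambda_{\min}<\lambda<\lambda_{\max}}
\operatorname{dist}\big((\TPP(\lambda),\FDP(\lambda)),\D\big)
\overset{\PP}{\longrightarrow}0 .
\]
\item[(b)] Every point of $\D$ is asymptotically achievable. Precisely, let
$(u,f)\in\D$ and fix any $\sigma>0$. There are deterministic three-point priors
$\Pi_l$ and penalties $\lambda_l>0$ under which
$(\TPP,\FDP)\overset{\PP}{\longrightarrow}(u,f)$. If $(u,f)\in\D^\circ$, then
$\Pi_l$ and $\lambda_l$ can be chosen independent of $l$.
\end{enumerate}
\end{theorem}

In particular, the union of all tradeoff curves is exactly $\D^\circ$.

The meaning of achievability on the boundary needs a comment. The definition in
\cite{complete} is worded with a single pair $(\Pi,\sigma)$ and a sequence of
penalties. The proof given there, however, reaches the boundary through a
sequence of priors and the limit $\sigma\to\infty$. Part (b) is stated
accordingly, because the version with a single pair is false.

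\begin{proposition}\label{prop:boundary}
For every $0<\epsilon<1$ and $\delta>0$, the region $\D$ contains a point
$(u,1-\epsilon)$ that is not the limit in probability of
$(\TPP(\lambda_l),\FDP(\lambda_l))$ for any fixed $(\Pi,\sigma)$ and any
penalties $\lambda_l>0$, even data-dependent ones.
\end{proposition}

This proposition is proved in Appendix~\ref{app:boundary}. Neither appendix is
used in the proof of Theorem~\ref{thm:main}.

\section{Proofs}

Let $\eta_t(x)=\operatorname{sign}(x)(|x|-t)_+$, and let $W\sim\mathcal N(0,1)$
be independent of everything else. For $t>0$ and a random variable $B$, define
the selection probability and the risk of soft thresholding by
\[
S_t(B)=\PP(|B+W|>t),\qquad R_t(B)=\EE\,(\eta_t(B+W)-B)^2 .
\]
Both are linear in the law of $B$. Their values at $B=0$ are
\[
v(t)=2\Phi(-t),\qquad r(t)=(1+t^2)v(t)-2t\phi(t).
\]
The bound $t\Phi(-t)<\phi(t)$ and the identities $v'=-2\phi$, $\phi'=-t\phi$ give
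\begin{equation}\label{eq:r}
r(t)<v(t),\qquad \frac{d}{dt}\,\frac{r(t)}{t^2}=-\frac{2v(t)}{t^3}.
\end{equation}
For a constant $\mu$, the probability $S_t(\mu)$ is even in $\mu$, and it
increases strictly on $\mu\ge0$ because its derivative is
$\phi(t-\mu)-\phi(t+\mu)$. Since $|\eta_t(\mu+W)-\mu|\le|W|+t$, dominated
convergence gives
\begin{equation}\label{eq:limits}
(S_t(\mu),R_t(\mu))\to(v(t),r(t))\ \text{ as }\mu\to0,\qquad
(S_t(\mu),R_t(\mu))\to(1,1+t^2)\ \text{ as }\mu\to\infty .
\end{equation}
Thus a fraction $\kappa$ of infinitely strong effects, with all other effects
negligible, has risk
\[
M(\kappa,t)=\kappa(1+t^2)+(1-\kappa)r(t).
\]
This is strictly increasing in $\kappa$, as $r(t)<1$.

\subsection{Proof of Part (a) of Theorem~\ref{thm:main}}

We begin with the one result about the Lasso that we take from the literature.

\begin{lemma}[{\cite[Lemmas A.1 and A.2]{su}}, building on \cite{BM,bogdan}]
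\label{lem:amp}
Fix a prior $\Pi$ and $\sigma\ge0$. For each $\lambda>0$, the equations
\begin{equation}\label{eq:se}
\tau^2=\sigma^2+\frac{\tau^2}{\delta}R_\alpha(\Pi/\tau),\qquad
\lambda=\alpha\tau\Big(1-\frac1\delta S_\alpha(\Pi/\tau)\Big)
\end{equation}
have a unique solution with $\tau>0$, $\alpha>0$, and $r(\alpha)<\delta$. Put
\[
\tpp(\lambda)=S_\alpha(\Pi^\star/\tau),\qquad
\fdp(\lambda)=\frac{(1-\epsilon)v(\alpha)}{\epsilon\,\tpp(\lambda)+(1-\epsilon)v(\alpha)} .
\]
Then $(\TPP(\lambda),\FDP(\lambda))\to(\tpp(\lambda),\fdp(\lambda))$ in
probability, uniformly for $\lambda$ in any compact subinterval of $(0,\infty)$.
\end{lemma}

The condition $r(\alpha)<\delta$ is usually written $\alpha>\alpha_0$; the two
agree because $r$ is decreasing.

The lemma suggests using the power and the threshold as coordinates. For
$0<u\le1$ and $t>0$, let
\[
s(u,t)=\epsilon u+(1-\epsilon)v(t),\qquad
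Q(u,t)=\Big(u,\ \frac{(1-\epsilon)v(t)}{s(u,t)}\Big).
\]
So $s$ is the fraction of all variables that are selected, and $Q$ is the
corresponding point of the diagram. Define also
\begin{equation}\label{eq:kappa}
\kappa(u,t)=\epsilon\,\frac{u-v(t)}{1-v(t)}=\epsilon-\epsilon\,\frac{1-u}{1-v(t)},
\qquad\text{so that}\qquad s=\kappa+(1-\kappa)v .
\end{equation}
For fixed $u$, the second coordinate of $Q(u,t)$ decreases strictly and
continuously in $t$, from $(1-\epsilon)/(\epsilon u+1-\epsilon)$ to $0$. Since
$q^\star(u)>0$ for $u>0$, every point of $\D$ with $u>0$, except
$(1,1-\epsilon)$, is of the form $Q(u,\alpha)$.

\begin{lemma}\label{lem:region}
Let $0<u\le1$ and $\alpha>0$. Then $Q(u,\alpha)\in\D$ if and only if
\begin{equation}\label{eq:three}
v(\alpha)\le u,\qquad s(u,\alpha)\le\delta,\qquad
M(\kappa(u,\alpha),\alpha)\le\delta .
\end{equation}
It lies in $\D^\circ$ if and only if $u<1$ and all three inequalities are strict.
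\end{lemma}

\begin{proof}
Write $Q(u,\alpha)=(u,f)$. Then $f>0$ and $1-f=\epsilon u/s(u,\alpha)$. Hence
constraint (2) is equivalent to $v(\alpha)\le u$, and constraint (4) to
$s(u,\alpha)\le\delta$. The same holds for the strict versions.

Assume $s(u,\alpha)\le\delta$, and consider constraint (3). Equation
\eqref{eq:tstar} reads
\[
M(\epsilon,t)-\delta=\epsilon\,\frac{1-u}{1-v(t)}\,\big(1+t^2-r(t)\big).
\]
By \eqref{eq:kappa}, its roots are the zeros of
\[
G(t)=\frac{M(\kappa(u,t),t)-\delta}{t^2}.
\]
As $q^\star(u)$ is the second coordinate of $Q(u,t^\star(u))$, constraint (3)
says that $G$ has a zero in $[\alpha,\infty)$. Its strict version says that $G$
has a zero in $(\alpha,\infty)$. By \eqref{eq:r} and \eqref{eq:kappa},
\[
G'(t)=\frac{1+t^2-r(t)}{t^2}\,\partial_t\kappa(u,t)+\frac{2\,(\delta-s(u,t))}{t^3}.
\]
The first term is nonnegative, because $\kappa(u,t)$ is nondecreasing in $t$.
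The second is positive for $t>\alpha$, because $s(u,t)<s(u,\alpha)\le\delta$.
So $G$ increases strictly on $[\alpha,\infty)$, and its limit at infinity is
$\epsilon u>0$. It therefore has a zero in $[\alpha,\infty)$ exactly when
$G(\alpha)\le0$, and a zero in $(\alpha,\infty)$ exactly when $G(\alpha)<0$.
\end{proof}

The next lemma says that, at a given selection probability, the risk is
smallest when every effect is either negligible or infinitely strong.

\begin{lemma}\label{lem:risk}
Let $t>0$ and $\PP(B\ne0)>0$. If $S_t(B)=\kappa+(1-\kappa)v(t)$, then
$R_t(B)>M(\kappa,t)$.
\end{lemma}

\begin{proof}
Let $Y=B+W$ and $g(y)=\eta_t(y)-y$. Expand $R_t(B)=\EE(W+g(Y))^2$ and use
$\EE[Wg(Y)]=\EE g'(Y)$. This gives Stein's risk formula \cite{stein,DJ},
\[
R_t(B)=1-2\,\PP(|Y|\le t)+\EE\min\{Y^2,t^2\},
\]
which we rearrange as
\begin{equation}\label{eq:stein}
\frac{1+t^2-R_t(B)}{1-S_t(B)}=2+t^2-\EE\big[Y^2\,\big|\,|Y|\le t\big].
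\end{equation}
The density of $|Y|$ with respect to the law of $|W|$ is
$L(y)=\EE[e^{-B^2/2}\cosh(By)]$, which increases strictly on $y\ge0$. Let $Z$
have the law of $|W|$ given $|W|\le t$. Two strictly increasing functions of $Z$
have positive covariance, so
\[
\EE\big[Y^2\,\big|\,|Y|\le t\big]=\frac{\EE[Z^2L(Z)]}{\EE L(Z)}>\EE Z^2 .
\]
Thus the ratio in \eqref{eq:stein} is strictly smaller for $B$ than for the
constant $0$. Since $1-S_t(B)=(1-\kappa)(1-v(t))$, this means
\[
1+t^2-R_t(B)<(1-\kappa)\big(1+t^2-r(t)\big)=1+t^2-M(\kappa,t).\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(a)]
Fix $\lambda>0$, let $(\alpha,\tau)$ solve \eqref{eq:se}, and put
$u=S_\alpha(\Pi^\star/\tau)$. The point on the tradeoff curve is $Q(u,\alpha)$.
Since $\Pi^\star\ne0$, we have $v(\alpha)<u<1$. Since $\lambda>0$, the second
equation in \eqref{eq:se} gives $s(u,\alpha)=S_\alpha(\Pi/\tau)<\delta$.
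Lemma~\ref{lem:risk} and the first equation give
\[
M(\kappa(u,\alpha),\alpha)<R_\alpha(\Pi/\tau)=\delta(1-\sigma^2/\tau^2)\le\delta .
\]
So $Q(u,\alpha)\in\D^\circ$ by Lemma~\ref{lem:region}. The uniform statement now
follows from Lemma~\ref{lem:amp}.
\end{proof}

\subsection{Proof of Part (b) of Theorem~\ref{thm:main}}

We choose the normalized prior $\Pi/\tau$ first, and then read $\tau$ and
$\lambda$ off \eqref{eq:se}.

\begin{lemma}\label{lem:construct}
For every $(u,f)\in\D^\circ$ and $\sigma>0$, there are a three-point prior $\Pi$
and a penalty $\lambda>0$ with $(\tpp(\lambda),\fdp(\lambda))=(u,f)$.
\end{lemma}

\begin{proof}
Write $(u,f)=Q(u,\alpha)$, and abbreviate $s=s(u,\alpha)$ and
$\kappa=\kappa(u,\alpha)$. By Lemma~\ref{lem:region}, we have $v(\alpha)<u<1$,
$s<\delta$, and $M(\kappa,\alpha)<\delta$. For large $m$, define
\[
w_m=\frac{u-S_\alpha(1/m)}{S_\alpha(m)-S_\alpha(1/m)},\qquad
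B_m=\begin{cases}
m&\text{with probability }\epsilon w_m,\\
1/m&\text{with probability }\epsilon(1-w_m),\\
0&\text{with probability }1-\epsilon .
\end{cases}
\]
By \eqref{eq:limits}, $w_m\to\kappa/\epsilon\in(0,1)$, so $B_m$ is well defined,
and $R_\alpha(B_m)\to M(\kappa,\alpha)<\delta$. The choice of $w_m$ gives
$S_\alpha(B_m^\star)=u$ and $S_\alpha(B_m)=s$ exactly. Fix an $m$ with
$R_\alpha(B_m)<\delta$, and set
\[
\tau=\frac{\sigma}{\sqrt{1-R_\alpha(B_m)/\delta}},\qquad
\Pi=\tau B_m,\qquad \lambda=\alpha\tau\Big(1-\frac s\delta\Big)>0 .
\]
Then $(\alpha,\tau)$ solves \eqref{eq:se}, and
$r(\alpha)=M(0,\alpha)<M(\kappa,\alpha)<\delta$. It is therefore the solution in
Lemma~\ref{lem:amp}, and the limiting point is $Q(u,\alpha)$.
\end{proof}

\begin{lemma}\label{lem:dense}
Every point of $\D$ lies in the closure of $\D^\circ$.
\end{lemma}

\begin{proof}
Let $(u,f)\in\D$. In each case we perturb the point and apply
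Lemma~\ref{lem:region}.

\emph{Case $u>0$ and $f<1-\epsilon$.} Here $(u,f)=Q(u,\alpha)$, where
\eqref{eq:three} holds and $v(\alpha)<u$. Lower $u$ slightly and keep $\alpha$
fixed. Then $s$, $\kappa$, and $M$ decrease strictly, so the new point is in
$\D^\circ$.

\emph{Case $u>0$ and $f=1-\epsilon$.} Constraints (1) and (4) give
$u\le\min\{1,\delta\}$, and by taking limits it suffices to treat
$u<\min\{1,\delta\}$. Choose $\alpha$ with $v(\alpha)=u$. Then
$Q(u,\alpha)=(u,f)$, $s=u<\delta$, $\kappa=0$, and $M=r(\alpha)<u<\delta$ by
\eqref{eq:r}. Raising $u$ slightly, with $\alpha$ fixed, gives a point of
$\D^\circ$.

\emph{Case $u=0$.} By taking limits it suffices to treat $0<f<1-\epsilon$.
Choose $c>1$ with $f=(1-\epsilon)/(\epsilon c+1-\epsilon)$, and let
$\alpha\to\infty$. Then $Q(cv(\alpha),\alpha)=(cv(\alpha),f)\to(0,f)$. At these
points, \eqref{eq:r} and \eqref{eq:kappa} show that both $s$ and $M$ are at most
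$(1+\alpha^2)s\le c(1+\alpha^2)v(\alpha)$, which tends to $0$. So they lie in
$\D^\circ$ for large $\alpha$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}(b)]
For points of $\D^\circ$, combine Lemmas~\ref{lem:construct} and \ref{lem:amp}.
Any other point of $\D$ is a limit of points $x_j\in\D^\circ$ by
Lemma~\ref{lem:dense}. Let $(\Pi^{(j)},\lambda^{(j)})$ achieve $x_j$. Choose
$l_1<l_2<\cdots$ so that, under $(\Pi^{(j)},\lambda^{(j)})$ and for all
$l\ge l_j$,
\[
\PP\big(\|(\TPP,\FDP)-x_j\|>1/j\big)\le1/j .
\]
Using $(\Pi^{(j)},\lambda^{(j)})$ for $l_j\le l<l_{j+1}$ gives the required
sequence.
\end{proof}

\section{Conclusions and Future Works}

The Lasso tradeoff diagram is the closure of the set described by the strict
form of the three inequalities \eqref{eq:three}, or at least lies between that
set and its closure, which is what Theorem~\ref{thm:main} uses. Each inequality
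has a plain meaning. A signal is selected more often than a null variable; the
penalty is positive; and the smallest possible risk leaves room for noise in
the state evolution equation. None of this depends on the position of
$(\epsilon,\delta)$ relative to the DT phase transition.

Two questions remain. First, we have not classified the boundary points that a
fixed pair $(\Pi,\sigma)$ can reach as $\lambda_l\to0$ or $\lambda_l\to\infty$.
Second, the construction in Lemma~\ref{lem:construct} rests on the scale
equivariance of the state evolution equations, which SLOPE shares. It may
therefore give a direct route to the achievable regions studied in
\cite{slope,twolevel}.

\appendix
\section*{Appendices}

\section{The Donoho--Tanner Power Limit}\label{app:dt}

For $\delta<1$, the DT transition point $\epsilon^\star$ is the value for which
$M(\epsilon^\star,t)=\delta$ has exactly one positive root. When
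$\epsilon>\epsilon^\star$, the function $q^\star$ is considered in \cite{su} only
for powers up to
\[
u^\star=1-\frac{(1-\delta)(\epsilon-\epsilon^\star)}{\epsilon(1-\epsilon^\star)} .
\]
We check that Definition~\ref{def:region} already forces $u\le u^\star$.

The function $M(\epsilon^\star,\cdot)$ exceeds $\delta$ near $0$ and near
$\infty$, and it equals $\delta$ only once. Hence
$M(\epsilon^\star,t)\ge\delta$ for all $t>0$. The point $(1,1-\epsilon)$ violates
constraint (4), so every point of $\D$ with $u>0$ is some $Q(u,\alpha)$. For such
a point, \eqref{eq:three} gives $\kappa\le\epsilon^\star$ and
$(1-\kappa)(1-v)=1-s\ge1-\delta$. By \eqref{eq:kappa},
\[
\epsilon(1-u)=(\epsilon-\kappa)(1-v)\ge(1-\delta)\frac{\epsilon-\kappa}{1-\kappa}
\ge(1-\delta)\frac{\epsilon-\epsilon^\star}{1-\epsilon^\star},
\]
which says that $u\le u^\star$.

\section{Proof of Proposition~\ref{prop:boundary}}\label{app:boundary}

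Let $0<u\le\min\{\epsilon,1-\epsilon,\delta\}/100$; we will shrink $u$ once more
below. Taking $v(\alpha)=u$ in Lemma~\ref{lem:region} and using \eqref{eq:r}
shows that $(u,1-\epsilon)\in\D$. We use the following bound
\cite[Theorem II.13]{DS}. For $d\le N$, the singular values of an $N\times d$
standard Gaussian matrix all lie within $\sqrt d+x$ of $\sqrt N$, except with
probability at most $2e^{-x^2/2}$.

\emph{Step 1: a uniform estimate.} Condition on $\bm\beta$. With probability
tending to one, it has at least $(1-\epsilon)p/2$ zero entries. Fix a set $A$ of
at most $2up$ indices. Let $J=\{j\notin A:\beta_j=0\}$, and let $V_A$ be the span
of $\bm y$ and the columns of $\bm X_A$. For large $l$,
\[
|J|\ge0.48(1-\epsilon)p,\qquad \dim V_A\le|J|/16,\qquad n-|A|\ge n/2 .
\]
The matrix $\bm X_J$ is independent of $V_A$. The vector
$\bm y-\bm X_A\bm\beta_A$ is independent of $\bm X_A$, and its entries are
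i.i.d.\ centered normal with variance at least $\|\bm\beta_{A^c}\|_2^2/n$. Apply
the bound above with $(N,d)=(|J|,\dim V_A)$ and with $(N,d)=(n-|A|,1)$, taking
$x=\sqrt N/2$. We obtain $c=c(\epsilon,\delta)>0$ such that, except with
conditional probability at most $e^{-cp}$,
\begin{equation}\label{eq:unif}
\|\bm X_J^\top\bm w\|_2\ge c\|\bm w\|_2\ \text{ for all }\bm w\in V_A,\qquad
\min_{\bm b}\|\bm y-\bm X_A\bm b\|_2\ge c\|\bm\beta_{A^c}\|_2 .
\end{equation}
Now fix $u$ so small that there are at most $e^{cp/2}$ sets $A$. This choice
depends only on $(\epsilon,\delta)$. With probability tending to one,
\eqref{eq:unif} holds for all these sets at once.

\emph{Step 2: the penalty stays in a compact interval.} Suppose that
$(\TPP(\lambda_l),\FDP(\lambda_l))\to(u,1-\epsilon)$ in probability for some fixed
$(\Pi,\sigma)$. The statements in this step hold with probability tending to
one. The selected set $A$ has size $\#\{j:\beta_j\ne0\}\cdot\TPP/(1-\FDP)$, so
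$up/2\le|A|\le2up$.

The residual $\bm e=\bm y-\bm X\widehat{\bm\beta}$ lies in $V_A$. Comparison with
$\bm b=0$ gives $\|\bm e\|_2\le\|\bm y\|_2$. The KKT conditions give
$|\bm X_j^\top\bm e|\le\lambda_l$ for all $j$, with equality on $A$. Together with
\eqref{eq:unif}, these facts yield
\[
\lambda_l\sqrt p\ge\|\bm X_J^\top\bm e\|_2\ge c^2\|\bm\beta_{A^c}\|_2,\qquad
\lambda_l\sqrt{|A|}\le\|\bm X\|_{\mathrm{op}}\|\bm y\|_2 .
\]
Choose $a>0$ with $\PP(|\Pi|>a)>3\epsilon/4$. Since $|A|\le\epsilon p/2$, we have
$\|\bm\beta_{A^c}\|_2^2\ge a^2\epsilon p/4$. Also, $\|\bm X\|_{\mathrm{op}}$ and
$\|\bm y\|_2/\sqrt p$ are bounded by constants. So $\lambda_l$ lies in a fixed
compact interval $I\subset(0,\infty)$.

\emph{Step 3: a contradiction.} By the uniform convergence in
Lemma~\ref{lem:amp}, there are deterministic penalties in $I$ whose limiting
points $Q(u_j,\alpha_j)$ tend to $(u,1-\epsilon)$. This forces
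$v(\alpha_j)\to u$. Hence $\alpha_j\to\alpha\in(0,\infty)$ with $v(\alpha)=u$,
and $s(u_j,\alpha_j)\to u<\delta$. The second equation in \eqref{eq:se} then
bounds the corresponding $\tau_j$ by a constant $T$. Consequently,
\[
u_j=S_{\alpha_j}(\Pi^\star/\tau_j)\ge S_{\alpha_j}(\Pi^\star/T)\longrightarrow
S_\alpha(\Pi^\star/T)>v(\alpha)=u ,
\]
which contradicts $u_j\to u$. \qed

\end{document}
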